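# Pursuit by echolocation in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pursuer that locates its evader by signals of finite speed $c$, as a bat does. Both move in three dimensions at constant speeds $\nu_e<\nu_p<c$, with lateral accelerations bounded by $A_e$ and $A_p$, and sensing is free of noise. A feedback law that holds the direction of the echo constant captures every evader, from every initial state, if $A_p/A_e\ge((c+\nu_p)/(c-\nu_e))^2$. When the evader has the higher turning rate and starts far away, no deterministic strategy guarantees capture below this threshold. Under the same two conditions, and above the threshold, we find the leading term of the least guaranteed miss distance for small sensorimotor latency, and its exact exponential decay rate in the number of echoes. We also show that any strategy sure of capture on the current pass must, at close range, keep the rotation rate of the echo direction within a bound set by its spare acceleration.

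## I. Introduction

A predator is motion camouflaged against the point at infinity when the line joining it to its prey keeps a fixed direction [1], [2]. The big brown bat chases insects in nearly this way, and its behavior is called the constant absolute target direction (CATD) strategy [3]. A hunting bat also calls faster and faster as it closes in, finishing with a "terminal buzz" [4].

Reddy, Justh and Krishnaprasad [5] gave a three-dimensional feedback law which, at high gain, brings a pursuer arbitrarily near to motion camouflage. They left open why an animal hunting in the dark should fly this way. Their analysis does not bound the pursuer's curvature, assumes instantaneous sensing, and ends before capture. To judge the merit of CATD, one must remove these simplifications and compare it with all other strategies.

We make that comparison for noise-free sensing and deterministic strategies. The difficulty is that an echo reports where the evader was, so its latest maneuver is always hidden. Put

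$$\mu=\frac{A_p}{A_e},\qquad \gamma=\frac{\nu_p}{\nu_e},\qquad \Lambda=\frac{c+\nu_p}{c-\nu_e}.$$

Here $\Lambda$ is the one-way Doppler factor of a head-on encounter. If $\mu\ge\Lambda^2$, we show that the pursuer can make the direction of the echo exactly constant and keep it so until the two positions coincide.

Suppose in addition that the evader starts far away and has the higher turning rate, which means $\mu<\gamma$. We then prove three sharp statements (Theorem 1).

- If $\mu<\Lambda^2$, no strategy guarantees capture. Thus CATD, applied to the echo, succeeds whenever any strategy does.
- If $\mu>\Lambda^2$ and the pursuer reacts with a small latency $\delta$, the least miss distance it can guarantee is asymptotic to $\frac{\mu\Lambda^2}{2(\mu-\Lambda^2)}A_e\delta^2$.
- If $\mu>\Lambda^2$ and the pursuer may use only $N$ echoes, each reporting position and velocity without latency, that distance is $(\Lambda^2/\mu)^{N+o(N)}$. The rate is attained by echoes that crowd geometrically toward the moment of capture.

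Theorem 2 is a partial converse. At close range, a pursuer with little spare acceleration can be sure of capture on the current pass only if the echo direction is nearly constant. These results give a reason for CATD that does not involve stealth.

With instantaneous information, Cockayne [6] proved that planar capture from all states is possible exactly when $\nu_p>\nu_e$ and $A_p\ge A_e$. Rublein [7] gave sufficient conditions in space. Motion camouflage with sensorimotor delay was analyzed for a particular feedback law in [8], and its benefit against visual prey was studied in [9]. Optimal miss distances under delayed information have been found for linearized planar encounters [10], [11]. Pursuit curves aimed at a retarded position appear in [12]. We know of no earlier sharp capture criterion for curvature-constrained pursuit with finite signal speed.

Two of our devices have antecedents. Replaying the evader's past at an altered rate is related to Chikrii's time stretching [13]. Pursuit with accumulating observation times was studied by Chernous'ko and Melikyan [14].

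## II. Pursuit-evasion model

As in [5], each trajectory is described by a natural Frenet frame [15]. For $i=p$ (pursuer) and $i=e$ (evader),

$$\dot{\mathbf r}_i=\nu_i\mathbf x_i,\quad \dot{\mathbf x}_i=\nu_i(u_i\mathbf y_i+v_i\mathbf z_i),\quad \dot{\mathbf y}_i=-\nu_iu_i\mathbf x_i,\quad \dot{\mathbf z}_i=-\nu_iv_i\mathbf x_i. \tag{1}$$

The speeds are constant, with $0<\nu_e<\nu_p<c$. The curvatures $u_i,v_i$ are measurable, and the acceleration $\mathbf a_i=\nu_i^2(u_i\mathbf y_i+v_i\mathbf z_i)$ satisfies $|\mathbf a_i|\le A_i$. Equivalently, an *admissible* trajectory has speed $\nu_i$ and an $A_i$-Lipschitz velocity.

Let $d(t)=|\mathbf r_p(t)-\mathbf r_e(t)|$. *Capture* means $d=0$. An *initial configuration* is a pair of admissible trajectories for $t\le0$ with $d(0)>0$. Unless stated otherwise, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\nu_p,\nu_e,c,A_p,A_e$.

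### A. Echoes and strategies

The signal arriving at time $t$ left the evader at the *echo time* $s=s(t)\le t$, defined by

$$c(t-s)-|\mathbf r_p(t)-\mathbf r_e(s)|=0. \tag{2}$$

As a function of $s$, the left side has slope between $-(c+\nu_e)$ and $-(c-\nu_e)$, so the root is unique. Write $\mathbf r_p(t)-\mathbf r_e(s)=R\,\mathbf e$, where $R=c(t-s)$ is the *echo range* and the unit vector $\mathbf e$ is the *echo bearing*. Since $|d-R|\le(\nu_e/c)R$, capture is equivalent to $R=0$.

Put $\mathbf p=\dot{\mathbf r}_p(t)$, $\mathbf q=\dot{\mathbf r}_e(s(t))$ and $\mathbf f=c\,\mathbf e$. For $R>0$, differentiation gives

$$D:=\dot s=\frac{c-\mathbf e\cdot\mathbf p}{c-\mathbf e\cdot\mathbf q}\in(0,\Lambda],\qquad \dot R=c(1-D),\qquad R\dot{\mathbf e}=(\mathbf p-\mathbf f)-D(\mathbf q-\mathbf f). \tag{3}$$

Thus $D$ is the instantaneous Doppler factor.

Fix an initial configuration. A *strategy with latency* $\delta\ge0$ assigns an admissible pursuer trajectory to each admissible evader trajectory, subject to causality: changing the evader's trajectory after $s(t-\delta)$ does not change the pursuer's trajectory up to $t$. If no latency is mentioned, $\delta=0$.

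Such a strategy *uses at most $N$ echoes* if it observes the evader at no more than $N$ times. An echo taken at time $t$ reports $s(t-\delta)$ and the evader's position and velocity at that instant. The pursuer's motion, and the time of its next echo, depend only on the reports already received. We do not model the outgoing calls.

### B. Characterizing constant echo bearing

For $|\mathbf z|\le\nu_e$, let $\mathbf F(\mathbf e,\mathbf z)$ be the point where the ray from $\mathbf f=c\,\mathbf e$ through $\mathbf z$ leaves the ball of radius $\nu_p$ about the origin. The function $\mathbf F$ is smooth, and

$$\mathbf F=\mathbf f+\Delta(\mathbf z-\mathbf f),\qquad \Delta=1+\frac{|\mathbf F-\mathbf z|}{|\mathbf z-\mathbf f|},\qquad \frac{c+\nu_p}{c+\nu_e}\le\Delta\le\Lambda. \tag{4}$$

**Lemma 1:** On an interval without capture, $\dot{\mathbf e}=\mathbf 0$ and $\dot R<0$ hold if and only if $\mathbf p=\mathbf F(\mathbf e,\mathbf q)$. In that case $D=\Delta$.

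**Proof:** $(\Longrightarrow)$ By (3), $\mathbf p-\mathbf f=D(\mathbf q-\mathbf f)$ with $D>1$. So $\mathbf p$ lies on the ray beyond $\mathbf q$, and $|\mathbf p|=\nu_p$.

$(\Longleftarrow)$ The inner product of $\mathbf p-\mathbf f=\Delta(\mathbf q-\mathbf f)$ with $\mathbf e$ gives $D=\Delta>1$. Now apply (3). $\Box$

**Remark:** Exact motion camouflage, meaning a constant direction for the true baseline $\mathbf r_p(t)-\mathbf r_e(t)$, cannot be guaranteed for any $A_p$. Indeed, let the evader begin a circular turn toward $\mathbf n$ or $-\mathbf n$, where $\mathbf n$ is normal to its velocity and to the baseline. For a short time the pursuer moves identically in both cases, while the two evader positions differ by a nonzero multiple of $\mathbf n$. So the baseline rotates in at least one case. When $\mathbf e$ is constant, however, the true baseline stays within the angle $\arcsin(\nu_e/c)$ of $\mathbf e$. $\Box$

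## III. Feedback law for constant echo bearing

We first construct the pursuer's strategies and then derive bounds that hold for every strategy. The results are collected in Section III-E.

### A. Feedback law and interpretation

The law suggested by Lemma 1 is

$$\dot{\mathbf r}_p=\mathbf F(\mathbf e,\mathbf q). \tag{5}$$

It has a simple meaning. Since $\mathbf r_p(t)-t\mathbf f=\mathbf r_e(s)-s\mathbf f$ and $\mathbf f$ is constant, the pursuer retraces the evader's path as seen from a frame moving with the echo. The following identity controls the acceleration needed.

**Lemma 2:** If $\mathbf a\perp\mathbf z$, $\mathbf a'\perp\mathbf p$ and $\mathbf a'=\mathbf a+\beta(\mathbf p-\mathbf z)$, then

$$|\mathbf a'|^2+\beta^2(|\mathbf p|^2-|\mathbf z|^2)=|\mathbf a|^2.$$

**Proof:** We have $|\mathbf a'|^2-|\mathbf a|^2=\beta(\mathbf p-\mathbf z)\cdot(\mathbf a+\mathbf a')=\beta(\mathbf p\cdot\mathbf a-\mathbf z\cdot\mathbf a')$. Substitute $\mathbf p\cdot\mathbf a=-\beta\,\mathbf p\cdot(\mathbf p-\mathbf z)$ and $\mathbf z\cdot\mathbf a'=\beta\,\mathbf z\cdot(\mathbf p-\mathbf z)$. $\Box$

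By (4), the derivative $\partial_{\mathbf z}\mathbf F[\mathbf a]$ differs from $\Delta\mathbf a$ by a multiple of $\mathbf F-\mathbf z$. It is also normal to $\mathbf F$. Lemma 2 therefore gives

$$|\partial_{\mathbf z}\mathbf F[\mathbf a]|\le\Delta|\mathbf a|\qquad\text{whenever }\mathbf a\perp\mathbf z. \tag{6}$$

Under (5), $\mathbf e$ is constant and $\dot{\mathbf q}=D\,\mathbf a_e(s)$. Hence, almost everywhere,

$$\mathbf a_p=D^2\left[\mathbf a_e(s)-\frac{\mathbf p\cdot\mathbf a_e(s)}{\mathbf p\cdot(\mathbf p-\mathbf q)}(\mathbf p-\mathbf q)\right],\qquad |\mathbf a_p|\le D^2A_e\le\Lambda^2A_e. \tag{7}$$

The curvature controls are $u_p=\mathbf a_p\cdot\mathbf y_p/\nu_p^2$ and $v_p=\mathbf a_p\cdot\mathbf z_p/\nu_p^2$. By (3) and (4),

$$\dot R\le-\frac1{M_0},\qquad M_0=\frac{c+\nu_e}{c(\nu_p-\nu_e)}, \tag{8}$$

so capture follows within time $M_0R$. No pursuer needs less time against an evader that has been flying in the direction $-\mathbf e$ since the echo time.

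### B. Reaching constant echo bearing

Law (5) prescribes the heading, so the pursuer must first acquire that heading. Assume $\mu\ge\Lambda^2$. We use three preliminary steps, with constants $R_0$ and $\omega$ chosen below.

*Step 0.* Fly straight until $R\ge R_0$. Since $d(t)\ge(\nu_p-\nu_e)t-d(0)$, this takes a time bounded in terms of $R_0$.

*Step 1.* Set $\mathbf p=-\nu_pQ(t)\mathbf e$. Here $Q(t)$ is a rotation about a fixed axis. It initially takes $-\mathbf e$ to the current heading, and it unwinds to the identity at the rate $A_p/(2\nu_p)$. By (3), $|\mathbf a_p|\le A_p/2+C/R$, which is at most $A_p$ for large $R$. The step ends with $\mathbf p=-\nu_p\mathbf e=\mathbf F(\mathbf e,\mathbf 0)$.

*Step 2.* Set $\mathbf p=\mathbf F(\mathbf e,k\mathbf q)$, where $k=\sin^2\omega t'$ and $t'\in[0,\pi/(2\omega)]$ is the time since this step began. (This resembles the lion's radial strategy in the lion-and-man problem [16], played among velocities.) Then

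$$\mathbf a_p=\partial_{\mathbf z}\mathbf F[kD\,\mathbf a_e(s)]+\dot k\,\partial_{\mathbf z}\mathbf F[\mathbf q]+\partial_{\mathbf e}\mathbf F[\dot{\mathbf e}].$$

Let $w=|\mathbf q\times\mathbf e|$. We bound the three terms in turn.

- Since $w^2\le2\nu_e(\nu_e-\mathbf e\cdot\mathbf q)$,
$$D\le\frac{c+\nu_p}{c-\mathbf e\cdot\mathbf q}=\Lambda\Big(1-\frac{\nu_e-\mathbf e\cdot\mathbf q}{c-\mathbf e\cdot\mathbf q}\Big)\le\Lambda\Big(1-\frac{w^2}{4c^2}\Big).$$
By (6), the first term has norm at most $kA_p(1-w^2/(4c^2))$.
- The vector $\partial_{\mathbf z}\mathbf F(\mathbf e,k\mathbf q)[\mathbf q]$ is smooth in $(\mathbf e,k,\mathbf q)$ for $|\mathbf q|\le\nu_e$. It vanishes when $\mathbf q\parallel\mathbf e$, since then $\mathbf F=-\nu_p\mathbf e$ for all $k$. So the second term has norm at most $C_1|\dot k|w$, for a constant $C_1$.
- By (3), $R\dot{\mathbf e}$ is a smooth function of $(\mathbf e,k,\mathbf q)$, and it vanishes at $k=1$. So the third term has norm at most $C_1(1-k)/R$, after enlarging $C_1$.

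For $R\ge2C_1/A_p$, these bounds and the arithmetic-geometric mean inequality give

$$A_p-|\mathbf a_p|\ \ge\ A_p\Big(\frac{1-k}2+\frac{kw^2}{4c^2}\Big)-C_1|\dot k|w\ \ge\ \Big(\frac{A_p}{2c}-2\omega C_1\Big)\sqrt{k(1-k)}\,w.$$

Taking $\omega=A_p/(4cC_1)$ makes Step 2 admissible.

Steps 1 and 2 last a bounded time, and $\dot R$ is bounded. We can therefore choose $R_0$ so that, throughout both steps, $R$ exceeds $1$ and is as large as required above. At the end $k=1$, and (5) takes over.

In each step the closed loop is a differential equation for $\mathbf r_p$ that is locally Lipschitz while $R>0$. It uses the evader's state only at the echo time. It therefore defines a strategy.

### C. Latency and discrete echoes

We now let the pursuer work from older data. Let $\mathbf Y$ be an admissible evader trajectory, and let $\theta(t)\le t$ be a nondecreasing Lipschitz function, called the *clock*. In this subsection $\mathbf q=\mathbf Y'(\theta)$. The pursuer steers to meet the straight-line extrapolation of $\mathbf Y$ from time $\theta$:

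$$\mathbf r_p+\tau\mathbf p=\mathbf Y(\theta)+\sigma\mathbf q,\qquad \sigma=\tau+t-\theta,\qquad|\mathbf p|=\nu_p. \tag{9}$$

Since $\nu_p>\nu_e$, this determines $\tau>0$ and $\mathbf p$ as smooth functions of $\mathbf q$ and $\mathbf Y(\theta)+(t-\theta)\mathbf q-\mathbf r_p$, as long as the latter is nonzero. The predicted meeting time is $T=t+\tau=\theta+\sigma$.

Differentiating (9) gives $\tau\mathbf a_p=\sigma\dot{\mathbf q}-\dot T(\mathbf p-\mathbf q)$. By Lemma 2,

$$|\mathbf a_p|\le\frac\sigma\tau\,\dot\theta A_e,\qquad|\dot T|\le C\sigma\dot\theta. \tag{10}$$

Law (5) is the case in which the clock is the echo time. Then (9) holds with $\tau=(t-\theta)/(\Delta-1)$ and $\sigma=\Delta\tau$.

Assume $\mu>\Lambda^2$. Fix $c_*\in(\nu_p,c)$ so close to $c$ that $\Lambda_*=(c_*+\nu_p)/(c_*-\nu_e)$ is less than $\sqrt\mu$.

**Lemma 3:** There is $d_0$ with the following property. Fix an initial configuration with $d(0)\ge d_0$, and fix $\lambda\in[\Lambda_*,\sqrt\mu)$ and $\eta>0$. Then there are $\delta_0>0$ and $N_0$ such that, whenever $0\le\delta\le\delta_0$, $0<h\le1$ and

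$$\rho:=\Lambda\sqrt{\lambda^{-2}+\delta^2h^{-2}}+\eta<1, \tag{11}$$

some strategy with latency $\delta$ comes within $A_eh^2/2$ of every evader, using at most $N_0+\log h/\log\rho$ echoes.

**Proof:** The pursuer maintains a model $\mathbf Y$ of the evader up to the last sampled time. Initially $\mathbf Y$ is the given past, and that time is $0$. After each echo, $\mathbf Y$ is extended by an admissible arc joining the old and new sampled states at their respective times. Such an arc exists, because the evader flew one. Let $\varepsilon>0$ be small, depending on $\lambda$ and $\eta$.

*Approach.* Run Steps 1 and 2 and then (5) against $\mathbf Y$, with $c_*$ in place of $c$. For large $d_0$, Step 0 is not needed. The clock $\theta$ is the echo time for the speed $c_*$. Take an echo whenever $\theta$ reaches the last sampled time. End this stage when $c_*(t-\theta)=\varepsilon$.

At each echo, $|\mathbf r_p(t)-\mathbf r_e(\theta)|=c_*(t-\theta)\ge\varepsilon$. Hence

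$$c(t-\delta-\theta)-|\mathbf r_p(t-\delta)-\mathbf r_e(\theta)|\ \ge\ (c-c_*)\varepsilon/c_*-(c+\nu_p)\delta.$$

For small $\delta_0$, the slope bound after (2) shows that the new sampled time exceeds $\theta$ by at least a fixed positive amount. The stage has bounded duration by (8). Its number of echoes is thus bounded independently of $\delta$ and $h$. At its end, (9) holds with $\sigma\le\lambda\tau$ and $\sigma\le C\varepsilon<1$.

*Endgame.* Continue to steer by (9), and put $H=\sigma^2-\lambda^2\tau^2$. Initially $H\le0$. Alternate between two modes, stopping as soon as $\tau=0$.

- *Replay:* use $\dot\theta=\mu\tau/\sigma$ until $\theta$ reaches the last sampled time.
- *Coast:* use $\dot\theta=0$ until $H=h^2$, and then take an echo.

By (10), $|\mathbf a_p|\le A_p$ and $|\dot T|\le C\tau$. For small $\varepsilon$, (10) also gives $\dot\sigma=\dot T-\dot\theta\le0$ and $\dot\tau=\dot T-1\le-1/2$. During replay,

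$$\dot H=-2(\mu-\lambda^2)\tau+2(\sigma-\lambda^2\tau)\dot T<0.$$

So $H\le h^2$ throughout.

Consider an echo taken at time $t$. Then $\sigma^2=\lambda^2\tau^2+h^2$, and $\mathbf Y$ has the true position and velocity at $\theta$. By the Cauchy-Schwarz inequality, for small $\varepsilon$,

$$\xi:=\Lambda(\tau+\delta)+\frac{A_e\sigma^2}{2(c-\nu_e)}\le(\rho-\eta/2)\,\sigma.$$

Compare both positions below with the meeting point in (9). This gives

$$|\mathbf r_p(t-\delta)-\mathbf r_e(T-\xi)|\le\nu_p(\tau+\delta)+\nu_e\xi+\tfrac12A_e\sigma^2=c\,[(t-\delta)-(T-\xi)].$$

The new sampled time is therefore at least $T-\xi$, which exceeds $\theta$. During the next replay, $T$ changes by at most $C\sigma^2$, by (10). So at the next echo the value of $\sigma$ is at most $\xi+C\sigma^2\le\rho\sigma$. Since $h\le\sigma<1$ at every echo, the endgame uses at most $1+\log h/\log\rho$ echoes.

Thus $\tau$ reaches $0$ in finite time. At that moment $\sigma\le h$ and $\mathbf r_p=\mathbf Y(\theta)+\sigma\mathbf q$. Following $\mathbf Y$ up to the last sampled time, and the true evader afterward, gives an admissible trajectory. Hence $d\le A_e\sigma^2/2\le A_eh^2/2$. $\Box$

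### D. Bounds and estimates for arbitrary strategies

Fix a strategy, an evader trajectory and times $0\le s_0\le t_1$. Suppose that changing the evader's trajectory after $s_0$ does not change the pursuer's up to $t_1$. Put

$$\mathbf p=\dot{\mathbf r}_p(t_1),\qquad\mathbf q=\dot{\mathbf r}_e(s_0),\qquad\mathbf U=\mathbf p-\mathbf q,\qquad V=|\mathbf U|\ge\nu_p-\nu_e.$$

Define the predicted miss $\mathbf Z\perp\mathbf U$ and the times $\hat\tau,\hat\sigma$ by

$$\mathbf r_p(t_1)-\mathbf r_e(s_0)-(t_1-s_0)\mathbf q=\mathbf Z-\hat\tau\mathbf U,\qquad\hat\sigma=\hat\tau+t_1-s_0. \tag{12}$$

In three dimensions there is a unit vector $\mathbf n$ normal to both $\mathbf p$ and $\mathbf q$. The two *swerves* are the circular continuations of the evader's trajectory from $s_0$ with initial accelerations $\pm A_e\mathbf n$.

**Lemma 4:** Let $0<L\le1$ and $0\le\ell\le A_eL^2$. Suppose that for each swerve, $d\le\ell$ at some time in $[t_1,s_0+L]$. Then $\hat\tau\ge-CL^2$ and

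$$\sqrt{|\mathbf Z|^2+(A_e\hat\sigma^2/2)^2}\ \le\ A_p\hat\tau^2/2+\ell+CL^3. \tag{13}$$

**Proof:** For either swerve, write the time in question as $t_1+\zeta$. At that time

$$\mathbf r_p-\mathbf r_e=\mathbf Z+(\zeta-\hat\tau)\mathbf U+\mathbf b\mp\tfrac12A_e(\zeta+t_1-s_0)^2\,\mathbf n+O(L^3),$$

where $|\mathbf b|\le A_p\zeta^2/2$. The component along $\mathbf U$ gives $\zeta=\hat\tau+O(L^2)$, which proves the first claim. The component normal to $\mathbf U$ then gives

$$|\mathbf Z\mp\tfrac12A_e\hat\sigma^2\mathbf n|\le A_p\hat\tau^2/2+\ell+CL^3.$$

For one of the two signs, the left side is at least the left side of (13). $\Box$

The next lemma shows that an evader with the higher turning rate can make every encounter head-on and then exploit (13).

**Lemma 5:** Assume $\mu<\gamma$. There is $d_0$ such that the following holds when $d(0)\ge d_0$. Given $\kappa\ge1$ and $0<B<(\Lambda^2\kappa^2A_e-A_p)/2$, there is $\tau_0>0$ with this property. Suppose $0<\tau_1\le\tau_0$ and a strategy satisfies:

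> $(*)$ For each evader trajectory and each $T\ge1$, there is $\tau\in[\tau_1,\tau_0]$ such that changing that trajectory after $s(T-\kappa\tau)$ does not change the pursuer's up to $T-\tau$.

Then some evader trajectory has $d(t)>B\tau_1^2$ for all $t\ge0$.

**Proof:** Let $W=\nu_p+\nu_e$ and $\Omega_i=A_i/\nu_i$, so that $\Omega_e>\Omega_p$. Take $d_0=1+W(1+\pi/(\Omega_e-\Omega_p))$. Let $\varepsilon$ be small, and put $\tau_0=\varepsilon/(4\kappa\Lambda W)$ and $\ell=B\tau_1^2$. Constants in this proof may depend on $\kappa$. Note that $\ell=O(\varepsilon^2)$.

*Alignment.* Let $\alpha$ be the angle between $\mathbf x_e$ and $-\mathbf x_p$. The evader proceeds in time steps of length $\varepsilon/\Omega_p$. In each step it turns at rate $\Omega_e$ toward the value that $-\mathbf x_p$ had at the start of the step, and flies straight if it gets there. By causality, this construction is well defined. If it begins at time $t'$, induction over the steps gives

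$$\alpha(t)\le\max\{\alpha(t')-(\Omega_e-\Omega_p)(t-t'),\ \varepsilon\}.$$

The evader aligns in this way until the first time $t_0$ at which $d=\varepsilon$. If there is no such time, we are done. By the choice of $d_0$, we have $t_0\ge1$ and $\alpha(t_0)\le\varepsilon$.

On $I=[t_0,t_0+3\varepsilon/W]$ the evader performs a maneuver chosen below, after which it resumes alignment. Whatever the maneuver, $\alpha\le\varepsilon$ is restored within a further time $O(\varepsilon)$. From $t_0$ until then, with $\mathbf x=\mathbf x_p(t_0)$,

$$\dot{\mathbf r}_p=\nu_p\mathbf x+O(\varepsilon),\qquad\dot{\mathbf r}_e=-\nu_e\mathbf x+O(\varepsilon). \tag{14}$$

Hence $d\ge2\varepsilon-O(\varepsilon^2)>\varepsilon$ from the end of $I$ until alignment is restored. The construction can therefore be repeated each time $d$ returns to $\varepsilon$. The intervals $I$ have a fixed length, so they do not accumulate. It remains to keep $d>\ell$ on $I$.

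*The maneuver.* If straight flight keeps $d>\ell$ on $I$, use it. Otherwise straight flight gives $d(T)\le\ell$ at some $T\in I$, and $T-t_0\ge\varepsilon/(2W)=2\kappa\Lambda\tau_0$. Take $\tau$ from $(*)$ for this trajectory. Put

$$L=2\kappa\Lambda\tau,\qquad t_1=T-\tau,\qquad s_0=s(T-\kappa\tau).$$

Then $\ell\le B\tau^2\le A_eL^2=O(\varepsilon\tau)$. For $0\le\xi\le L$, (14) gives

$$c(\xi-\kappa\tau)-|\mathbf r_p(T-\kappa\tau)-\mathbf r_e(T-\xi)|=(c-\nu_e)(\xi-\Lambda\kappa\tau)+O(\varepsilon\tau).$$

Thus $s_0=T-\Lambda\kappa\tau+O(\varepsilon\tau)\ge t_0$. Since the evader flies straight and $d(T)\le\ell$, the left side of (12) equals $-\tau\mathbf U+O(\tau^2)$. Therefore

$$\hat\tau=\tau+O(\varepsilon\tau),\qquad\hat\sigma=\Lambda\kappa\tau+O(\varepsilon\tau).$$

Now replace the flight after $s_0$ by either swerve. Integrating (14) from $s_0$, we obtain for all $t\in I$

$$\mathbf x\cdot(\mathbf r_p-\mathbf r_e)(t)=W(t-T)+O\big(\varepsilon(|t-T|+\tau)\big).$$

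So $d\le\ell$ is possible on $I$ only when $|t-T|=O(\varepsilon\tau)$, and all such times lie in $[t_1,s_0+L]$. If it occurred for both swerves, Lemma 4 would give

$$\tfrac12(\Lambda^2\kappa^2A_e-A_p)\tau^2\le(B+O(\varepsilon))\,\tau^2.$$

This is false for small $\varepsilon$. Hence one swerve keeps $d>\ell$ on $I$. $\Box$

### E. Statement of results

**Definition:** The *miss distance* of a strategy is the supremum, over admissible evader trajectories, of $\inf_{t\ge0}d(t)$. For a fixed initial configuration, let $m(\delta)$ be its infimum over strategies with latency $\delta$. Let $m_N$ be its infimum over strategies with zero latency that use at most $N$ echoes.

**Theorem 1:** Consider the system (1), (2) and the hypotheses

- (A1) the speeds are constant, $0<\nu_e<\nu_p<c$, and $A_p,A_e>0$;
- (A2) $A_e/\nu_e>A_p/\nu_p$, that is, $\mu<\gamma$;
- (A3) $d(0)\ge d_0$, a sufficiently large constant depending only on $\nu_p,\nu_e,c,A_p,A_e$.

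(a) Assume (A1) and $\mu\ge\Lambda^2$. From every initial configuration, Steps 0–2 followed by (5) form an admissible strategy that captures every evader by time $M_0R(0)+C$. The echo bearing is constant from time $C$ until capture.

(b) Assume (A1)–(A3) and $\mu<\Lambda^2$. Then $m(0)>0$.

(c) Assume (A1)–(A3) and $\mu>\Lambda^2$. Then

$$\lim_{\delta\downarrow0}\frac{m(\delta)}{\delta^2}=\frac{A_e}2\,\frac{\mu\Lambda^2}{\mu-\Lambda^2},\qquad\qquad\lim_{N\to\infty}m_N^{1/N}=\frac{\Lambda^2}{\mu}.$$

In particular, if (A1) holds and $\Lambda^2\le\gamma$, then capture can be guaranteed from every initial configuration if and only if $\mu\ge\Lambda^2$.

**Proof:** Part (a) follows from Section III-B, (7) and (8).

For (b), apply Lemma 5 with $\kappa=1$ and $\tau_1=\tau_0$. Condition $(*)$ is then just causality.

*First limit in (c).* Take any $j>0$ with $j^2>\mu\Lambda^2/(\mu-\Lambda^2)$, and put $h=j\delta$. Then (11) holds for $\lambda$ near $\sqrt\mu$ and small $\eta$. Lemma 3 gives $m(\delta)\le A_ej^2\delta^2/2$ for small $\delta$.

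For the lower bound, take $\kappa=\mu/\Lambda^2$ and $\tau=\tau_1=\delta/(\kappa-1)$. Then $T-\kappa\tau=T-\tau-\delta$, so $(*)$ holds. Lemma 5 gives $m(\delta)\ge B\delta^2/(\kappa-1)^2$ for small $\delta$. Letting $B$ increase to $A_e\mu(\kappa-1)/2$ proves the first limit.

*Second limit in (c).* Apply Lemma 3 with $\delta=0$, $\rho=\Lambda/\lambda+\eta$ and $h=\rho^{N-N_0}$. It gives $\limsup m_N^{1/N}\le\rho^2$, and $\rho^2$ can be made arbitrarily close to $\Lambda^2/\mu$.

For the lower bound, take any $\kappa>\sqrt\mu/\Lambda$. The $N+1$ open intervals $(T-\kappa\tau,T-\tau)$ with $\tau=\tau_0\kappa^{-i}$, $0\le i\le N$, are disjoint. One of them contains no echo, so $(*)$ holds with $\tau_1=\tau_0\kappa^{-N}$. Hence $m_N\ge B\tau_0^2\kappa^{-2N}$. Now let $\kappa$ decrease to $\sqrt\mu/\Lambda$.

The final assertion follows from (a) and (b), since $\mu<\Lambda^2\le\gamma$ implies (A2). $\Box$

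**Remark:** The upper bounds in (c) do not use (A2). In (b), some such hypothesis is needed. If $\mu\ge\gamma^2$, the pursuer can fly to $\mathbf r_e(0)$, arrive with heading $\mathbf x_e(0)$, and overtake the evader along its own track, whatever the value of $\Lambda$. $\Box$

**Theorem 2:** Assume (A1), and let $M>0$. There is a constant $C_M$ with the following property. Consider any strategy, any evader trajectory, and a time $t$ with $s(t)\ge0$ and $0<R\le1/C_M$. Suppose that every admissible continuation of the evader beyond $s(t)$ is captured during $[t,t+MR]$. Then at time $t$, with $V=|\mathbf p-\mathbf q|$,

$$\left(\frac{2c}{c+\nu_e}\,V|\dot{\mathbf e}|\right)^2+\left(D^2A_e\right)^2\ \le\ A_p^2+C_MR. \tag{15}$$

**Proof:** Constants here may depend on $M$. Apply Lemma 4 with $s_0=s(t)$, $t_1=t$, $\ell=0$ and $L=(M+1/c)R$. Equation (12) reads

$$(R/c)(\mathbf f-\mathbf q)=\mathbf Z-\hat\tau\mathbf U.$$

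So $\hat\tau=O(R)$, and the lemma gives $|\mathbf Z|=O(R^2)$ and $\hat\tau\ge-O(R^2)$. It follows that

$$\hat\tau=\frac{R\,|\mathbf f-\mathbf q|}{cV}\,(1+O(R)),\qquad\mathbf U=-V\frac{\mathbf f-\mathbf q}{|\mathbf f-\mathbf q|}+O(R).$$

Consequently

$$D=1-\frac{\mathbf e\cdot\mathbf U}{c-\mathbf e\cdot\mathbf q}=1+\frac V{|\mathbf f-\mathbf q|}+O(R)=\frac{\hat\sigma}{\hat\tau}+O(R).$$

By (3), $R\dot{\mathbf e}=\mathbf U+(D-1)(\mathbf f-\mathbf q)$. Since $\dot{\mathbf e}\perp\mathbf e$,

$$V|\mathbf Z|=\frac Rc\,|(\mathbf f-\mathbf q)\times\mathbf U|=\frac{R^2}c\,|(\mathbf f-\mathbf q)\times\dot{\mathbf e}|\ge\frac{R^2}c\,(c-\mathbf e\cdot\mathbf q)\,|\dot{\mathbf e}|.$$

Also $(c+\nu_e)(c-\mathbf e\cdot\mathbf q)-|\mathbf f-\mathbf q|^2=(c-\nu_e)(\nu_e+\mathbf e\cdot\mathbf q)\ge0$. Therefore

$$\frac{2|\mathbf Z|}{\hat\tau^2}\ge\frac{2c}{c+\nu_e}\,V|\dot{\mathbf e}|\,(1-O(R)).$$

Divide (13) by $\hat\tau^2/2$ and square. $\Box$

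**Remark:** Inequality (15) divides the pursuer's acceleration between two demands. An amount $D^2A_e$ must be held in reserve against a swerve it has not yet heard, and only what remains can support rotation of the bearing. If $A_p=D^2A_e$, then $|\dot{\mathbf e}|=O(\sqrt R)$. In a head-on encounter $D=\Lambda$, so $\mu\ge\Lambda^2$ is necessary for sure capture on arbitrarily close head-on passes, even without (A2). When $\mu\ge\Lambda^2$, law (5) meets the hypothesis of Theorem 2 with $M=M_0$. $\Box$

## IV. Numerical illustration

Take $c=343$ m/s, $\nu_p=5$ m/s and $\nu_e=3$ m/s. These values are illustrative and are not fitted to data. Then $\Lambda^2\approx1.048$ and $\gamma\approx1.67$, so the criterion of Theorem 1 is necessary and sufficient. The travel time of sound costs the pursuer about five percent in acceleration. Under (5), the true baseline stays within about half a degree of a fixed direction, so the flight would look like motion camouflage.

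If also $\mu=1.5$, then $m(\delta)\approx1.74\,A_e\delta^2$ for small $\delta$, and $m_N$ decays at the asymptotic rate $0.70$ per echo. Each echo in the near-optimal endgame multiplies $\sigma$ by at most about $0.84$. The resulting schedule resembles a terminal buzz.

## V. Connection to missile guidance

As $c\to\infty$, the central projection defining $\mathbf F$ becomes a parallel projection, and (5) becomes parallel navigation [17]. This is the condition that proportional navigation and the law of [5] seek to approach. In that limit, (7) reduces to the familiar fact that parallel navigation demands no more lateral acceleration than the target uses.

For finite $c$, the two Doppler factors in (7) have separate origins, which are visible in (10). The factor $\dot\theta$ arises because the pursuer hears the evader's maneuvers speeded up. The factor $\sigma/\tau$ arises because it has less time to answer a maneuver than the evader has to profit from it.

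The vector $\mathbf Z$ is the zero-effort miss of linearized guidance games [18], [10], [11]. The first limit in Theorem 1(c) corresponds to

$$\max_{\tau\ge0}\ \tfrac12\left[A_e\Lambda^2(\tau+\delta)^2-A_p\tau^2\right],$$

an expression of the kind those games produce. They linearize about a collision course and prescribe the final time. Theorem 1 applies to the nonlinear dynamics, with the direction of approach and the number of passes left free.

## VI. Directions for further work

We have not determined the capture threshold when $\Lambda^2>\gamma$, that is, for slow signals or nearly equal speeds. Theorem 1 and the remark after it place the threshold between $\gamma$ and $\min\{\Lambda^2,\gamma^2\}$.

A comparison with bat flight data would call for variable speeds, as allowed in [5], together with measurement noise and echoes that report position only. It would also be useful to test (15) against recorded captures. In the present model, it says that the less spare acceleration a consistently successful pursuer has, the less bearing rotation it can afford near capture.
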